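# Adaptive Detection of Functions from Tensor Product Spaces with Unknown Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study detection of a signal of infinitely many variables in Gaussian white noise of intensity $\varepsilon$. The signal lies in the unit ball of a weighted tensor product space, and the weights are only known to be monotone. One test is shown to attain, in all spaces with product weights at once, the minimax separation rate for the noise intensity $\varepsilon\log^{1/4}(\varepsilon^{-1})$. This factor cannot be improved, even if the smoothness is known and the weights are known within a factor arbitrarily close to one. The exact order of the adaptive factor is also found for polynomial weights known up to a constant factor, where it is $\log^{3/16}(\varepsilon^{-1})$, and for tensor products in which each variable has its own smoothness, where it is $\log^{1/2}(\varepsilon^{-1})$.

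**Key words:** adaptive testing, nonparametric signal detection, white noise model, weighted tensor product space, metric entropy, counting function.

**Mathematics Subject Classification:** primary 62G10; secondary 62G20.

## 1. INTRODUCTION

Let a function $f\in L_2([0,1]^\infty)$ be observed in Gaussian white noise of small intensity $\varepsilon$. In a tensor product orthonormal basis, the data are

$$X_\ell=\theta_\ell+\varepsilon\xi_\ell,\qquad \ell=(l_1,l_2,\dots)\in\mathbf Z_0^\infty. \tag{1}$$

Here $\mathbf Z_0^\infty$ is the set of finitely supported integer sequences, $\theta_\ell$ are the Fourier coefficients of $f$, and $\xi_\ell$ are independent standard normal variables. Throughout, $L=\log(\varepsilon^{-1})\ge1$.

We test $f=0$ against the alternative that $\|f\|_2\ge r$ and

$$\sum_\ell c_\ell^2\theta_\ell^2\le1,\qquad c_\ell=\prod_{j:\,l_j\ne0}\gamma_j\lambda_{|l_j|}. \tag{2}$$

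The sequence $\lambda$ describes smoothness. The weights $\gamma$, which go back to Sloan and Woźniakowski [15], describe how fast the variables lose importance. Constraints of this kind remove the curse of dimensionality. For $\lambda_k=(2\pi k)^\sigma$ and $\gamma_j=j^s$, the separation rate $r^*_\varepsilon$ satisfies

$$\log r_\varepsilon^*\sim\frac{4\sigma^*}{4\sigma^*+1}\log\varepsilon,\qquad\sigma^*=\min(\sigma,s). \tag{3}$$

See Ingster and Suslina [10], and [7] for regression. For $\lambda_k$ and $\gamma_j$ growing exponentially, Ingster and Stepanova [8] obtained sharp asymptotics, and in particular

$$\log r^*_\varepsilon=\log\varepsilon+O(\sqrt L\log L). \tag{4}$$

The tests that attain (3) and (4) are built from the two infinite sequences $\lambda$ and $\gamma$, which a statistician can hardly know. We ask whether the curse of dimensionality is still lifted without this knowledge, and at what price.

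The price of adaptation is measured by the factor by which $\varepsilon$ has to be multiplied in the separation rate. For unknown smoothness of a univariate signal, Spokoiny [16] showed that this *adaptive factor* is $(\log L)^{1/4}$. See [2], [9], [11], [14] for further results on families of ellipsoids, and [12] for sparse additive models. The usual method is to combine a few $\chi^2$-tests along a grid of parameters. In our problem the sets $\{\ell:c_\ell\le t\}$ are not nested, and the number of relevant parameters can be a power of $\varepsilon^{-1}$. A recent result of Zheng and Wang [19] reduces general Gaussian detection, up to constants, to an optimization over all priors, but does not give its value for such families. To our knowledge, adaptation to arbitrary weights in detection has not been treated.

We find the adaptive factor, up to constants, for three classes of spaces.

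| Class | Adaptive factor |
|---|---|
| $\gamma_j\asymp j^s$, with $\lambda$ known and of faster growth | $L^{3/16}$ |
| all monotone $\lambda$ and $\gamma$ in (2) | $L^{1/4}$ |
| all monotone arrays $b_{jk}$ in place of $\gamma_j\lambda_k$ | $L^{1/2}$ |

Thus a single test is within a factor $CL^{1/4}$ of the minimax rate in every space (2), where $C$ is absolute. In particular, it attains both (3) and (4). On the other hand, the classical iterated logarithm is not attainable, even when $\gamma_j/j^s$ is known to tend to one.

The test maximizes the weighted $\chi^2$-statistic of Ermakov [5] (see also [9]) over the weights. Its analysis rests on dimension-free bounds for the metric entropy of these statistics. For the lower bounds in the last two cases, we choose weights that mimic the prime numbers, and estimate the counting function by an argument from multiplicative number theory [6].

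Section 2 states the problem, and Section 3 collects the general tools. The upper bounds (Theorem 1) are obtained in Section 4, and the lower bounds (Theorem 2) in Section 5. The propositions are proved in Appendix I and the lemmas in Appendix II.

## 2. STATEMENT OF THE PROBLEM

### 2.1. Classes of Tensor Product Spaces. Examples

Let $\mathcal B$ be the set of arrays $b=(b_{jk})_{j,k\ge1}$ with values in $[1,\infty]$ that are nondecreasing in each index and satisfy $b_{j1}\to\infty$, $b_{1k}\to\infty$. Put

$$c_\ell=\prod_{j:\,l_j\neq0}b_{j|l_j|},\qquad \mathcal F_b=\Big\{f:\sum_\ell c_\ell^2\theta_\ell^2\le1\Big\},$$

where $c_\ell=\infty$ forces $\theta_\ell=0$. Functions of a finite, unknown number of variables are therefore included. We consider three classes $\mathcal C\subset\mathcal B$ and attach an exponent $q$ to each.

**Example 1** ($q=1$). The class $\mathcal B_{\rm pr}$ consists of the arrays $b_{jk}=\gamma_j\lambda_k$ in $\mathcal B$ with nondecreasing $\gamma_j\ge1$ and $\lambda_k\ge1$. It contains all the spaces defined in [8].

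**Example 2** ($q=2$). In the whole class $\mathcal B$, each variable has its own smoothness sequence.

**Example 3** ($q=3/4$). Fix $s>0$, $B>1$, and a nondecreasing sequence $\lambda_k\ge1$ such that

$$\lambda_1<\infty,\qquad\sum_k\lambda_k^{-h}<\infty\quad\text{for some }0<h<1/s. \tag{5}$$

This covers analytic functions and Sobolev smoothness $\sigma>s$. The class $\mathcal B_{\rm pol}\subset\mathcal B_{\rm pr}$ consists of the arrays $\gamma_j\lambda_k$ with this $\lambda$ and with $B^{-1}\le\gamma_j/j^s\le B$.

### 2.2. Adaptive Detection

Let $\mathcal N_b(t)=\{\ell:c_\ell\le t\}$, and let $N_b(t)=|\mathcal N_b(t)|$ be the counting function. For known $b$, the separation rate is given by the balance equation (see [2] and [8, Appendix II]):

$$r^*(\varepsilon,b)=1/T(\varepsilon,b),\qquad T(\varepsilon,b)=\sup\{t>0:\varepsilon^4t^4N_b(t)\le1\}. \tag{6}$$

Note that $r^*(u\varepsilon,b)\le u\,r^*(\varepsilon,b)$ for $u\ge1$.

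For a class $\mathcal C$ and numbers $\Lambda,\kappa>0$, consider the alternative

$$\mathcal H=\bigcup_{b\in\mathcal C}\big\{f\in\mathcal F_b:\ \|f\|_2\ge\kappa\,r^*(\varepsilon\Lambda^{1/4},b)\big\}$$

and its minimax total error probability

$$\Gamma_\varepsilon(\mathcal C,\Lambda,\kappa)=\inf_\psi\Big\{\mathbf E_0\psi+\sup_{f\in\mathcal H}\mathbf E_f(1-\psi)\Big\}.$$

We call $\Lambda_\varepsilon^{1/4}$ an *adaptive factor* for $\mathcal C$ if, as $\varepsilon\to0$:

(a) $\Gamma_\varepsilon(\mathcal C,\Lambda_\varepsilon,\kappa)\to0$ for some $\kappa$;

(b) for every $\kappa$ there is $c>0$ such that $\Gamma_\varepsilon(\mathcal C,c\Lambda_\varepsilon,\kappa)\to1$.

We shall prove that $L^{q/4}$ is an adaptive factor in each of Examples 1–3. Below, $c$ and $C$ denote positive constants that may change from line to line. In the upper bounds they are absolute for Examples 1 and 2, and depend only on $s,B,\lambda$ for Example 3.

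## 3. BASIC TOOLS

### 3.1. Lower Sets

A nonzero coordinate $l_j$ is called an *entry* of $\ell$, with *position* $j$ and *frequency* $|l_j|$. A set $A\subset\mathbf Z_0^\infty$ is a *lower set* if it is closed under two operations: replacing an entry by an integer of smaller modulus, and moving an entry to a smaller vacant position. The sets $\{c_\ell\le t\}$ and $\{c_\ell<t\}$ are finite lower sets.

We use the additive notation

$$a(j,k)=s^{-1}\log b_{jk},\qquad S(\ell)=\sum_{j:\,l_j\ne0}a(j,|l_j|),\qquad H=s^{-1}\log t,$$

so that $\mathcal N_b(t)=\{S\le H\}$. For product weights, $a(j,k)=g(j)+v(k)$ with $g=s^{-1}\log\gamma$ and $v=s^{-1}\log\lambda$. In Sections 4.1 and 4.2 we take $s=1$.

Let $K$ be the least power of two with $K\ge20L$, and put

$$\zeta(j,k)=1+\log_2^+(j/K)+\log_2k.$$

Observe that $3\varepsilon^{-4}\le2^{K/2}$.

**Lemma 1.** *If $A$ is a lower set and $|A|\le2^{K/2}$, then every $\ell\in A$ has at most $K/2$ entries, and $\sum_{j:\,l_j\neq0}\zeta(j,|l_j|)\le K$.*

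### 3.2. Test Statistics

Put

$$w^{b,t}_\ell=(1-c_\ell^2/t^2)_+,\qquad Q_{b,t}=\sum_\ell w^{b,t}_\ell\,(X_\ell^2/\varepsilon^2-1).$$

Let $\mathcal P$ be a set of pairs $(b,t)$ that satisfy

$$1\le t\le\varepsilon^{-1},\qquad N_b(t)\le2\varepsilon^{-4}. \tag{7}$$

We use the test

$$\psi_\varepsilon=\mathbb I\Big\{\sup_{(b,t)\in\mathcal P}Q_{b,t}\big/\sqrt{N_b(t)}>C_0L^{q/2}\Big\}. \tag{8}$$

By Lemma 1 it involves finitely many observations. The *cost* of a partition is the logarithm of the number of its parts. We need the following entropy condition.

**(E)** For all $N\ge1$ and $0<\delta\le1$, the set $\{w^{b,t}:(b,t)\in\mathcal P,\ N_b(t)\le N\}$ has a partition of cost at most $CL^q/\delta$ into parts of $l_2$-diameter at most $C\delta\sqrt N$.

**Proposition 1.** *Under (E), $\mathbf E_0\psi_\varepsilon\to0$ for a constant $C_0$ depending only on the constant in (E).*

The weight $w^{b,t}_\ell$ is a $2s$-Lipschitz function of $S(\ell)-H$ that vanishes outside $\mathcal N_b(t)$. Recording $H$ to within $\delta$ costs $\log(CL/\delta)$. Hence (E) holds if the arrays can be partitioned, at cost $CL^q/\delta$, so that

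$$\sum_{\ell\in\mathcal N_b(t)}\big(S(\ell)-S'(\ell)\big)^2\le C\delta^2N_b(t) \tag{9}$$

whenever $(b,t)\in\mathcal P$ and $b'$ lies in the same part as $b$. Primes refer to $b'$.

### 3.3. Prior Distributions

The lower bounds use the classical second moment method, in which the overlap of two random supports is decisive [1], [9]. Let $b^\omega$, $\omega\in\{0,1\}^{\mathbf N}$, be arrays in $\mathcal B$, with sets $\mathcal N_\omega(t)$ and counting functions $N_\omega(t)$.

**Proposition 2.** *Suppose that, for all large $t$ and all $\omega,\omega'$,*

$$N_\omega(2t)\le CN_{\omega'}(t), \tag{10}$$

$$|\mathcal N_\omega(t)\cap\mathcal N_{\omega'}(t)|\le CN_\omega(t)\exp\Big(-8\sum_{i=1}^{n}\frac{|\omega_i-\omega'_i|}{i}\Big), \tag{11}$$

*where $n=n(t)\ge C^{-1}\log^qt$. Suppose also that $\mathcal N_\omega(t)$ depends on finitely many $\omega_i$. Then for every $\kappa$ there is $c>0$ such that $\Gamma_\varepsilon(\{b^\omega\},cL^q,\kappa)\to1$.*

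### 3.4. Probability Measures on the Set of Indices

For Example 3 we use the exponential measures of [8], [10]. For $b\in\mathcal B_{\rm pol}$ and $0<\eta\le1$, put $\mathbf P_\eta(\ell)=\exp(-(1+\eta)S(\ell)-Z(\eta))$, where

$$Z(\eta)=\sum_j\log\big(1+G_\eta e^{-(1+\eta)g(j)}\big),\qquad G_\eta=2\sum_{k\ge1}e^{-(1+\eta)v(k)}\asymp1.$$

Under $\mathbf P_\eta$ the coordinates are independent. The probabilities $p_j=\mathbf P_\eta(l_j\ne0)\asymp j^{-1-\eta}$ are nonincreasing in $j$. Let $J_x=\{j:2^x\le j<2^{x+1}\}$, $x=0,1,\dots$.

**Lemma 2.** *There is $t_0$ such that the following holds uniformly in $b\in\mathcal B_{\rm pol}$ and $t\ge t_0$. We have*

$$N_b(t)\asymp H^{-3/4}\exp\Big(\min_{0<\eta\le1}\{Z(\eta)+(1+\eta)H\}\Big), \tag{12}$$

*and the minimum is attained at $\eta_H\asymp H^{-1/2}$. If $F(\ell)\ge0$ depends only on the coordinates in blocks $J_x$ with $x$ of one parity, then*

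$$\sum_{\ell\in\mathcal N_b(t)}F(\ell)\le CN_b(t)\,\mathbf E_{\eta_H}F. \tag{13}$$

## 4. UPPER BOUNDS

### 4.1. Entropy Bound: Example 1

We use two results of Birman and Solomjak [3]. The monotone functions $[0,1]\to[0,1]$ have $\Delta$-entropy $O(1/\Delta)$ in $L_2$ (see also [18, Th. 2.7.5]). The unit ball of $W_2^1[0,1]$ has $\tau$-entropy $O(1/\tau)$ in the uniform norm. They have the following discrete form.

**Lemma 3.** *Consider sequences on an integer interval of length $m$, and write $d$ for the difference of two of them.*

*(a) Let $0<\Delta\le V$. The nondecreasing sequences with values in a given interval of length $V$ have a partition of cost $CV/\Delta$ such that $\sum d^2\le\Delta^2m$ within each part.*

*(b) Let $0<\tau\le1$. A family in which always $\sum d^2\le\Delta^2m$ has a partition of cost $C/\tau$ such that, within each part, $|\sum_Id|\le\tau\Delta m$ for every subinterval $I$.*

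For integers $0\le p\le\log_2(2K)$ and $0<\delta\le1$, put

$$M_p=4K2^{-p},\qquad\tau_p=M_p^{-3/4},\qquad\Delta_p=\delta\tau_p.$$

Call a function $d$ on a finite integer interval *$p$-small* if, for every initial segment $I$ of that interval,

$$\sum_Id^2\le8\Delta_p^2|I|,\qquad\Big|\sum_Id\Big|\le8\tau_p\Delta_p|I|. \tag{14}$$

The next lemma is the key point. A sum of $M_p$ errors of size $\Delta_p$ could be as large as $\delta M_p^{1/4}$. On any lower set, however, such errors cancel.

**Lemma 4.** *Let $A$ be a finite lower set, and let*

$$E(\ell)=\sum_{j\in I:\ l_j\ne0}d(j)\qquad\text{or}\qquad E(\ell)=\sum_{j:\ |l_j|\in I_j}d_j(|l_j|),$$

*where $d$ is $p$-small on $I\subset\mathbf N$ and each $d_j$ is $p$-small on $I_j\subset\mathbf N$. If the sum has at most $M_p$ terms for every $\ell\in A$, then $\sum_AE^2\le C\delta^2M_p^{-1/4}|A|$.*

For a nondecreasing sequence $u:\mathbf N\to[0,\infty]$, define the *type* of $n$ as the least integer $p\ge0$ with

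$$\max\{u(n),\log_2^+(n/K)\}<2^p.$$

The points of type $p$ form a finite interval.

**Lemma 5.** *The nondecreasing sequences $u:\mathbf N\to[0,\infty]$ have a partition of cost $CK/\delta$ with the following property. For each $p\le\log_2(2K)$, two sequences in one part have the same interval of type $p$, and their difference is $p$-small on it.*

Let $\mathcal P$ consist of all pairs (7) with $b\in\mathcal B_{\rm pr}$. Apply Lemma 5 to $g$ and to $v$. For $\ell\in\mathcal N_b(t)$, Lemma 1 and the inequality $H\le K$ give

$$\sum_{j:\,l_j\ne0}a(j,|l_j|)\le K,\qquad\sum_{j:\,l_j\ne0}\zeta(j,|l_j|)\le K. \tag{15}$$

So only types $p\le\log_2(2K)$ occur. An entry whose position or frequency has type $p\ge1$ satisfies $a+\zeta\ge2^{p-1}$. Hence $\ell$ has at most $M_p$ positions and at most $M_p$ frequencies of type $p$. This is also true for $p=0$.

Split $S-S'$ by types. Lemma 4 and Minkowski's inequality yield (9), because $\sum_pM_p^{-1/8}\le C$. Thus (E) holds with $q=1$.

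### 4.2. Entropy Bound: Example 2

Here the arrays are first rounded down. Put $K'=128K$ and

$$\mathcal G=\bigcup_{Y=1,2,4,\dots}\mathcal G_Y,\qquad\mathcal G_Y=(Y/K')\{0,1,\dots,K'\}^2.$$

Let $\Xi$ be the set of coordinates of the points of $\mathcal G$. For $x,y\ge0$ define

$$\alpha(x,y)=\max\big\{a(\lceil K2^{x'}\rceil,\lceil2^{y'}\rceil):\ (x',y')\in\mathcal G,\ x'\le x,\ y'\le y\big\}.$$

With $x=\log_2^+(j/K)$, $y=\log_2k$, and $y^*=\max(\Xi\cap[0,y])$, set

$$\hat a(j,k)=\begin{cases}\alpha(x,y),&j\ge K,\\ a(j,\lceil2^{y^*}\rceil),&j<K,\end{cases}\qquad\hat b=\exp\hat a.$$

**Lemma 6.** *We have $\hat b\in\mathcal B$ and $\hat b\le b$. If $N_b(t)\le\varepsilon^{-4}$, then $N_{\hat b}(t)\le2N_b(t)$.*

For $j\ge K$, define the type of $(j,k)$ as the least $p\ge0$ with $\max\{\hat a(j,k),x,y\}<2^p$.

**Lemma 7.** *The rounded arrays have a partition of cost $CK^2/\delta$ with the following property. For each $j\ge K$ and $p\le\log_2(2K)$, two arrays in one part have the same interval of frequencies $k$ for which $(j,k)$ has type $p$, and $\hat a(j,\cdot)-\hat a'(j,\cdot)$ is $p$-small on it.*

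Let $\mathcal P$ consist of all pairs $(\hat b,t)$ that satisfy (7). Refine the partition of Lemma 7 by applying Lemma 5 to each sequence $\hat a(j,\cdot)$, $j<K$. The total cost is $CK^2/\delta$. As in Section 4.1, relation (15) for $\hat a$ and the second case of Lemma 4 give (9). Thus (E) holds with $q=2$.

### 4.3. Entropy Bound: Example 3

Let $\mathcal P$ consist of the pairs (7) with $b\in\mathcal B_{\rm pol}$ and $t\ge t_0$. Then $\eta_H\ge c/\sqrt L$. Therefore, under $\mathbf P_{\eta_H}$,

$$p_j\le C2^{-x}m_x\quad(j\in J_x),\qquad m_x=\exp(-cx/\sqrt L).$$

Put $\Delta(x)=\delta L^{-1/4}m_x^{-1/3}$. On $J_x$, the sequence $g$ takes values in a known interval of bounded length. If $\Delta(x)<1$, apply both parts of Lemma 3 on $J_x$ with $\Delta=\tau=\Delta(x)$. Since $\sum_xm_x^{1/3}\le C\sqrt L$, the total cost is at most

$$C\sum_x1/\Delta(x)\le CL^{3/4}/\delta.$$

Let $d=g-g'$ for two arrays in one part. Summation by parts gives

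$$\sum_{j\in J_x}p_jd(j)^2+\Big|\sum_{j\in J_x}p_jd(j)\Big|\le Cm_x\Delta(x)^2.$$

This bound also holds when $\Delta(x)\ge1$, because $|d|\le C$. Its right-hand side sums over $x$ to at most $C\delta^2$.

Write $S-S'=E_0+E_1$, where $E_0$ and $E_1$ come from the even and the odd blocks. By independence, $\mathbf E_{\eta_H}E_i^2\le C\delta^2$. Now (13) gives (9), so (E) holds with $q=3/4$.

### 4.4. Adaptive Tests

We can now state the first main result.

**Theorem 1.** *Let $(\mathcal C,q)$ be $(\mathcal B_{\rm pr},1)$, $(\mathcal B,2)$, or $(\mathcal B_{\rm pol},3/4)$. There are constants $C_0$ and $\kappa$, absolute in the first two cases, such that the test (8) satisfies*

$$\mathbf E_0\psi_\varepsilon+\sup_{b\in\mathcal C}\ \sup\big\{\mathbf E_f(1-\psi_\varepsilon):\ f\in\mathcal F_b,\ \|f\|_2\ge\kappa\,r^*(\varepsilon L^{q/4},b)\big\}\to0,\qquad\varepsilon\to0.$$

*Proof.* Condition (E) has been verified, so the first term tends to zero by Proposition 1.

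Take $b$ and $f$ as in the supremum, and put $t=T(\varepsilon L^{q/4},b)/2$. Since $\|f\|_2\le1$, we have $t\ge\kappa/2$. By (6), $\varepsilon^4L^qt^4N_b(t)\le1$. For large $\kappa$, it follows that $(b,t)\in\mathcal P$. In Example 2 we use instead the pair $(\hat b,t)$, which is in $\mathcal P$ by Lemma 6, and note that $f\in\mathcal F_{\hat b}$.

The corresponding statistic $Q$ satisfies

$$\mathbf E_fQ\ge\frac{\|f\|_2^2-t^{-2}}{\varepsilon^2}\ge\Big(\frac{\kappa^2}4-1\Big)\sqrt{L^qN_b(t)},\qquad\operatorname{Var}_fQ\le4N_b(t)+4\mathbf E_fQ.$$

If $\kappa^2/4-1\ge3C_0$, the rejection threshold for $Q$ is at most $\mathbf E_fQ/2$. Chebyshev's inequality then gives $\mathbf E_f(1-\psi_\varepsilon)\le CL^{-q/2}$. □

## 5. LOWER BOUNDS

Fix $s>0$, $B>1$, and $\lambda$ satisfying (5). Put $\beta=\min(\log2,s^{-1}\log B)$.

Each construction below defines an array $a_z$ for $z\in[0,1]^{\mathbf N}$, and $a_z(j,k)$ is convex in $z$. The array $b^\omega$ corresponds to

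$$z_{2i-1}=\omega_i,\qquad z_{2i}=1-\omega_i.$$

Given $\omega$ and $\omega'$, let $\bar z$ be the midpoint of the two corresponding sequences. By convexity,

$$\mathcal N_\omega(t)\cap\mathcal N_{\omega'}(t)\subset\mathcal N_{\bar z}(t). \tag{16}$$

The constructions involve a large constant $\Theta$. Other constants may depend on it, unless the contrary is stated.

### 5.1. Least Favorable Weights: Examples 1 and 2

For $q=1$, the *cells* are the blocks $J_m$, and $J_m$ has level $m$. We put $v(k)=s^{-1}\log\lambda_k$ and $G=2\sum_ke^{-v(k)}$.

For $q=2$, the cells are the sets $J_{m_1}\times J_{m_2}$ of pairs $(j,k)$, with level $m_1+m_2$. We put $v=0$ and $G=2$.

Number the cells by $\nu=1,2,\dots$ in nondecreasing order of their levels $m_\nu$. On cell $\nu$, define

$$a_z(j,k)=g_\nu+v(k),\qquad g_\nu=\Big(\log\frac{2^{m_\nu}(m_\nu+1)^q}{\Theta}+\beta z_\nu\Big)_+. \tag{17}$$

Since $\beta\le\log2$, this array is monotone. Put $\mu_\nu=G\Theta(m_\nu+1)^{-q}$. These numbers are nonincreasing, and $G\Theta/(3\nu)\le\mu_\nu\le C/\nu$.

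**Lemma 8.** *Let $n=\lfloor H^q\rfloor$. For large $t$, uniformly in $z$,*

$$N_z(t)\asymp H^{-1}\exp(H+U_z),\qquad U_z=\sum_{\nu\le2n}\mu_\nu e^{-\beta z_\nu}.$$

We have $|U_\omega-U_{\omega'}|\le\sum_i(\mu_{2i-1}-\mu_{2i})\le\mu_1$. Doubling $t$ changes $U_z$ by $O(1)$. This proves (10). Further,

$$U_{\bar z}-\frac{U_\omega+U_{\omega'}}2=-\frac{(1-e^{-\beta/2})^2}2\sum_{i\le n}|\omega_i-\omega'_i|\,(\mu_{2i-1}+\mu_{2i}).$$

Choose $\Theta$ so that $G\Theta(1-e^{-\beta/2})^2\ge48$. Then (16) and Lemma 8 give (11).

### 5.2. Least Favorable Weights: Example 3

Put $y_\nu=\Theta\nu^{2/3}$ and $\vartheta_\nu=y_{\nu+1}-y_\nu$. The numbers $\vartheta_\nu$ decrease to zero. Choose an even $\nu_0$ such that $\vartheta_\nu\le\beta$ for $\nu>\nu_0$. Define

$$g_z(j)=y_\nu+z_\nu\vartheta_\nu\qquad\text{if }y_\nu\le\log j<y_{\nu+1},\quad\nu>\nu_0,$$

and $g_z(j)=\log j$ for smaller $j$. The resulting arrays belong to $\mathcal B_{\rm pol}$, and $\gamma_j/j^s\to1$.

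There are $e^{y_\nu}(e^{\vartheta_\nu}-1)+O(1)$ integers $j$ with $y_\nu\le\log j<y_{\nu+1}$. Hence, uniformly in $z$ and $0<\eta\le1$,

$$Z_z(\eta)=\sum_{\nu>\nu_0}\mu_\nu e^{-(1+\eta)z_\nu\vartheta_\nu}+O(1),\qquad\text{where now}\quad\mu_\nu=G_\eta(e^{\vartheta_\nu}-1)e^{-\eta y_\nu}.$$

The numbers $\mu_\nu(1-e^{-(1+\eta)\vartheta_\nu})$ are bounded and decrease in $\nu$. As in Section 5.1, this gives $Z_\omega(\eta)-Z_{\omega'}(\eta)=O(1)$, and (12) implies (10). Moreover,

$$Z_{\bar z}(\eta)=Z_\omega(\eta)-\frac12\sum_{\nu>\nu_0}|\omega_{\lceil\nu/2\rceil}-\omega'_{\lceil\nu/2\rceil}|\ \mu_\nu\big(1-e^{-(1+\eta)\vartheta_\nu/2}\big)^2+O(1).$$

Take for $\eta$ the minimizer in (12) for $b^\omega$. Let $n$ be the largest integer with $y_{2n}\le\sqrt H$, so that $n\asymp H^{3/4}$. For $\nu_0<\nu\le2n$,

$$\mu_\nu\big(1-e^{-(1+\eta)\vartheta_\nu/2}\big)^2\ge c\,\vartheta_\nu^3\ge c'\Theta^3/\nu,$$

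where $c'$ depends only on $s,B,\lambda$. For large $\Theta$, relations (12) and (16) give (11) with $q=3/4$.

### 5.3. Optimality of the Adaptive Factors

Applying Proposition 2 to the three families, we obtain the second main result.

**Theorem 2.** *Let $s>0$, $B>1$, and let $\lambda$ satisfy (5). There are families of arrays*

*(i) $\mathcal C_{3/4}\subset\mathcal B_{\rm pol}$, with $\gamma_j/j^s\to1$;*

*(ii) $\mathcal C_1\subset\mathcal B_{\rm pr}$, with the given $\lambda$ and $\gamma_j\asymp(j\log(2j))^s$;*

*(iii) $\mathcal C_2\subset\mathcal B$, with $b_{jk}\asymp(jk\log^2(2jk))^s$,*

*such that for each $q\in\{3/4,1,2\}$ and every $\kappa>0$ there is $c>0$ for which*

$$\Gamma_\varepsilon(\mathcal C_q,cL^q,\kappa)\to1,\qquad\varepsilon\to0.$$

*In (ii) and (iii), any two arrays of the family differ entrywise by a factor of at most $B$. Together with Theorem 1, this shows that the adaptive factors for $\mathcal B_{\rm pol}$, $\mathcal B_{\rm pr}$, and $\mathcal B$ are $L^{3/16}$, $L^{1/4}$, and $L^{1/2}$, respectively.*

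**Remark 1.** By (10), all members of $\mathcal C_q$ have the same nonadaptive rate up to constants. Lemmas 2 and 8 give $N_\omega(ut)\asymp u^{1/s}N_\omega(t)$ for $1\le u\le\log^2t$. So on $\mathcal C_q$ the adaptive rate exceeds the nonadaptive one by a factor of order $L^{qs/(4s+1)}$.

**Remark 2.** The order of the variables cannot also be left unrestricted. The alternative would then contain infinitely many orthogonal signals of one fixed norm, and the minimax total error would equal one for every $\varepsilon$.

**Remark 3.** The theorems determine orders, not sharp constants. We make no claim about the computational cost of the supremum in (8).

## APPENDIX I: PROOFS OF PROPOSITIONS

*Proof of Proposition 1.* Put $\Lambda=L^q$ and $W(u)=\sum_\ell u_\ell(\xi_\ell^2-1)$. Applying [13, Lemma 1] to the positive and negative parts of $u$ gives

$$\mathbf P\big(W(u)>4\|u\|_2\sqrt y+2\|u\|_\infty y\big)\le2e^{-y}. \tag{18}$$

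Fix $N$. We show that, with probability at least $1-Ce^{-\sqrt\Lambda}$, all the vectors $w$ in (E) satisfy $W(w)\le C\sqrt{N\Lambda}$. A union bound over the $O(L)$ dyadic values of $N$ then completes the proof. After rescaling $\delta$, we may assume that the diameters in (E) are at most $\delta\sqrt N$.

*Chaining.* Suppose $N>\Lambda$. Let $i_0$ be the largest integer with $2^{i_0}\le\sqrt{N/\Lambda}$. For $0\le i\le i_0$, let $w^{(i)}$ be a fixed representative of the part containing $w$ in the partition with $\delta=2^{-i}$. Put $w^{(-1)}=0$.

There are at most $\exp(C\Lambda2^i)$ differences $w^{(i)}-w^{(i-1)}$. Each has $l_2$-norm at most $3\cdot2^{-i}\sqrt N$ and uniform norm at most one. By (18), outside an event of probability $Ce^{-\Lambda}$,

$$W(w^{(i_0)})\le C\sum_{i\le i_0}\big(2^{-i/2}\sqrt{N\Lambda}+2^i\Lambda\big)\le C\sqrt{N\Lambda}.$$

Put $w'=w^{(i_0)}$ and $\delta=2^{-i_0}$. If $N\le\Lambda$, put instead $w'=0$ and $\delta=1$. In both cases $\delta N\le2\sqrt{N\Lambda}$, and $w'$ takes at most $\exp(C\sqrt{N\Lambda})$ values.

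*The remainder.* Let $u=w-w'$, and let $A'$ be the support of $w'$. For $0<y<1$, the set $D_y=\{u>y\}$ has at most $N\min(1,\delta^2/y^2)$ points. Also, $D_y\cup A'=\{w>y\}\cup A'$ is a lower set.

We count such sets by a tree encoding; compare the encodings of downward closed sets in [4]. Let $l_j$ be the last entry of $\ell\ne0$. To obtain the parent of $\ell$, reduce $|l_j|$ by one if $|l_j|\ge2$. If $|l_j|=1$, move the entry to $j-1$ when that position exists and is vacant, and delete it otherwise. Each vertex has at most four children, and nonempty lower sets are subtrees containing the root $0$.

Given $A'$, explore $D\cup A'$ and its children breadth first, recording membership in $D$. At most $9N$ records are made when $|D|\le N$, and they determine $D$. Hence there are at most $\binom{9N}m\le\exp(CN^{1/4}m^{3/4})$ sets $D$ of size $m\le N$ for which $D\cup A'$ is a lower set.

By (18) and a union bound over $w'$, $m$, and $D$, all these sets satisfy

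$$\sum_{\ell\in D}\xi_\ell^2\le C\big(N^{1/4}|D|^{3/4}+\sqrt{N\Lambda}\big)$$

outside an event of probability $Ce^{-\sqrt\Lambda}$. Since $\|u\|_1\le\sqrt2\,\delta N$, we then have

$$W(u)\le\|u\|_1+\int_0^1\sum_{\ell\in D_y}\xi_\ell^2\,dy\le C\big(\delta N+\sqrt{N\Lambda}\big)\le C\sqrt{N\Lambda}.\qquad\square$$

*Proof of Proposition 2.* We may assume $\kappa\ge1$. In this proof $C$ may depend on $\kappa$, but not on $c$. Put

$$\varepsilon'=\varepsilon(cL^q)^{1/4},\qquad T=\inf_\omega T(\varepsilon',b^\omega),\qquad t=T/\kappa.$$

By (10), the counting functions grow at most polynomially, uniformly in $\omega$. Hence $\log t\ge L/C$ and $n\ge L^q/C$ for small $\varepsilon$. For some $\omega$ we have $\varepsilon'^4(2T)^4N_\omega(2T)>1$. Iterating (10) gives $\varepsilon'^4t^4N_\omega(t)\ge1/C$ for all $\omega$.

Draw $\omega$ by fair coin tosses. Put $\theta_\ell=\pm(t^2N_\omega(t))^{-1/2}$ on $\mathcal N_\omega(t)$, with independent symmetric signs, and $\theta_\ell=0$ elsewhere. This signal belongs to $\mathcal F_{b^\omega}$ and has norm $\kappa/T$, so it lies in the alternative.

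Let $\mathcal L$ be the likelihood ratio of this mixture, and let $\omega'$ be an independent copy of $\omega$. Since $\cosh x\le e^{x^2/2}$, for small $c$ we get

$$\mathbf E_0\mathcal L^2\le\mathbf E\exp\frac{|\mathcal N_\omega(t)\cap\mathcal N_{\omega'}(t)|}{2\varepsilon^4t^4N_\omega(t)N_{\omega'}(t)}\le\mathbf E\exp(n\rho/16),$$

where $\rho$ is the exponential factor in (11).

Put $\Sigma_m=\sum_{i\le m}|\omega_i-\omega_i'|$. Let $J$ be the last $m\le n$ with $\Sigma_m<m/4$, or zero if there is none. Hoeffding's inequality gives $\mathbf P(J=m)\le e^{-m/8}$. Summing by parts,

$$\sum_{i\le n}\frac{|\omega_i-\omega'_i|}i\ge\sum_{m\le n}\frac{\Sigma_m}{m(m+1)}\ge\frac14\log\frac{n+2}{J+2}.$$

Thus $n\rho\le\min\{J+2,(J+2)^2/n\}$, and

$$\mathbf E_0\mathcal L^2-1\le\sum_{m\ge0}e^{-m/8}\Big(\exp\frac{\min\{m+2,(m+2)^2/n\}}{16}-1\Big)\to0$$

by dominated convergence. So the mixture approaches the null distribution in total variation. □

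## APPENDIX II: PROOFS OF LEMMAS

*Proof of Lemma 1.* Lowering moduli produces $\prod_{l_j\ne0}2|l_j|$ points of $A$. Hence $\sum_{l_j\ne0}(1+\log_2|l_j|)\le K/2$, which also bounds the number of entries.

Let $j_1<\dots<j_m$ be the occupied positions exceeding $K$, and delete the other entries. For any distinct $i_r\le j_r$, the remaining entries can be moved down to the support $\{i_1,\dots,i_m\}$. Since $m\le K/2$, there are at least $\prod_r(j_r-m)/m!\ge\prod_r(j_r/K)$ such supports. Hence $\sum_r\log_2(j_r/K)\le K/2$. □

*Proof of Lemma 2.* Let $Y_j$ be the contribution of coordinate $j$ to $S$. Let $S^\circ$ be the sum of $Y_j$ over all blocks, or over the blocks of one parity. By (5), for small $\eta$ the corresponding sums satisfy

$$\sum_j\mathbf E_\eta Y_j^i\asymp\eta^{-i-1},\qquad i=1,2,3.$$

Since $\mathbf P_\eta(l_j=0)\ge c$, also $\operatorname{Var}_\eta S^\circ\asymp\eta^{-3}$. The Lyapunov ratio is therefore $O(\eta^{1/2})$. The function $Z$ is convex and $Z'=-\mathbf E_\eta S$. So for large $H$ the minimizer solves $\mathbf E_\eta S=H$, and $\eta_H\asymp H^{-1/2}$.

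Using only the values $l_j=0$ and $l_j=1$ in two independent copies of $Y_j$, we obtain

$$|\mathbf E_\eta e^{iuY_j}|^2\le1-cp_j\sin^2\big(u(g(j)+v(1))/2\big).$$

For $x\le1/\eta$ we have $\sum_{J_x}p_j\asymp1$, and $g(j)+v(1)=x\log2+O(1)$ on $J_x$. If $|u|\le\eta$, the squared sine is of order $u^2\eta^{-2}$ on the blocks with $1/(2\eta)\le x\le1/\eta$. If $\eta\le|u|\le u_0$, with $u_0$ a small constant, it is bounded below on a fixed proportion of the blocks $x\le1/\eta$ of either parity. Consequently,

$$|\mathbf E_\eta e^{iuS^\circ}|\le\exp\big(-c\min(u^2\eta^{-3},\eta^{-1})\big),\qquad|u|\le u_0. \tag{19}$$

We use band-limited test functions, a standard device for local limit theorems (cf. [17]). Put

$$\phi_0(y)=\big(\sin(u_0y/4)/y\big)^4,\qquad\phi_1(y)=(1-y^2/R^2)\phi_0(y),$$

with $R$ so large that $\int\phi_1>0$. Both functions are integrable, and their Fourier transforms vanish outside $[-u_0,u_0]$. Fourier inversion for $\phi_0$ and (19) give

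$$\sup_y\mathbf P_\eta(y\le S^\circ\le y+1)\le C\eta^{3/2}. \tag{20}$$

At $\eta=\eta_H$, inversion for $\phi_1$, the bound (19), and Lyapunov's theorem give, uniformly in $b$,

$$(2\pi\operatorname{Var}_\eta S)^{1/2}\,\mathbf E_\eta\phi_1(S-H+R)\to\int\phi_1,\qquad H\to\infty.$$

Since $\phi_1$ is bounded and is nonpositive outside $[-R,R]$, it follows that $\mathbf P_\eta(H-2R\le S\le H)\ge c\eta^{3/2}$.

Finally,

$$\sum_{\ell\in\mathcal N_b(t)}F(\ell)=e^{Z(\eta)+(1+\eta)H}\,\mathbf E_\eta\big[Fe^{(1+\eta)(S-H)};\,S\le H\big].$$

For $F=1$, the two probability bounds yield (12). For general $F$, condition on the blocks on which it depends and apply (20) to the other blocks. The last expectation is then at most $C\eta^{3/2}\mathbf E_\eta F$, which proves (13). □

*Proof of Lemma 3.* Regard the sequences as step functions on $[0,1]$. Part (a) is the first quoted bound, rescaled. For (b), fix a member $u^0$ of the family. The primitives of $(u-u^0)/\Delta$ lie in a fixed ball of $W_2^1$, and the second quoted bound applies to them. □

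*Proof of Lemma 4.* Omit the subscript $p$. By (14) and the Cauchy–Schwarz inequality, $\sum_{I'}|d|\le C\Delta|I'|$ for every initial segment $I'$. It is enough to prove

$$\sum_AE^2\le C(M\Delta^2+M^2\tau\Delta^2)|A|. \tag{21}$$

*First case.* For $i,j\in I$, let $m(j)$ be the number of $\ell\in A$ with $l_j\ne0$. For $i\neq j$, let $m(i,j)$ be the number with $l_il_j\ne0$. Moving an entry to a given smaller vacant position is injective. Hence $m(j)$ is nonincreasing, and $m(i,j)$ is nonincreasing in $i\ne j$.

Choose $m(j,j)\in[0,m(j)]$ so that $m(\cdot,j)$ is nonincreasing on all of $I$. Then $\sum_jm(j)\le M|A|$ and $\sum_im(i,j)\le Mm(j)$. Expanding the square,

$$\sum_AE^2\le\sum_jd(j)^2m(j)+\sum_j|d(j)|\,\Big|\sum_id(i)m(i,j)\Big|.$$

A nonnegative nonincreasing sequence is a nonnegative combination of indicators of initial segments. Therefore the first sum is at most $C\Delta^2M|A|$. Likewise, the inner sum is at most $C\tau\Delta Mm(j)$ in modulus, and $\sum_j|d(j)|m(j)\le C\Delta M|A|$. This gives (21).

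*Second case.* Fix $j$, the sign of $l_j$, and all the other coordinates. The frequencies $k\in I_j$ for which $\ell\in A$ form an initial segment $I'$ of $I_j$; call it a line. Each $\ell\in A$ lies on at most $M$ lines.

Let $\bar E$ be the sum of the moduli of the terms of $E$. Summing over lines gives $\sum_A\bar E\le C\Delta M|A|$. On a line, $E=d_j(k)+E_{-j}$, where $E_{-j}$ is constant and $|E_{-j}|\le\bar E$. Hence

$$\sum_AE^2=\sum_{\rm lines}\sum_{k\in I'}d_j(k)\big(d_j(k)+E_{-j}\big)\le8\sum_{\rm lines}|I'|\big(\Delta^2+\tau\Delta|E_{-j}|\big)\le8M\sum_A(\Delta^2+\tau\Delta\bar E),$$

and (21) follows. □

*Proof of Lemma 5.* The interval of type $p$ lies in $[1,K2^{2^p}]$. Recording the endpoints of all these intervals costs $C\sum_p(2^p+\log K)\le CK$.

Split the interval of type $p$, starting from its left end, into blocks of lengths $1,2,4,\dots$; the last may be shorter. There are at most $R_p=2^p+\log_2K+1$ blocks. Record the integer part of $u$ at the start of each block. These integers are nondecreasing and less than $2^p$, so this costs $CR_p$. On each block, $u$ now takes values in a known interval of length $V\ge1$, and these lengths sum to at most $2R_p$.

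Apply both parts of Lemma 3 on each block, with $\Delta_p$ and $\tau_p$. The blocks that meet an initial segment $I$ have total length at most $2|I|$, so (14) holds. The total cost is at most

$$CK+\frac C\delta\sum_p(2^p+\log K)M_p^{3/4}\le\frac{CK}\delta.\qquad\square$$

*Proof of Lemma 6.* The inequality $\hat a\le a$ and the monotonicity of $\hat a$ follow from the definition. To compare $j<K$ with $j\ge K$, use $(0,y^*)\in\mathcal G$.

Write $\zeta=\zeta(j,k)$. The point $(x,y)$ lies in a square $[0,Y]^2$ with $Y\le2\zeta$. Rounding it down in $\mathcal G_Y$ shows that $\hat a(j,k)\ge a(j',k')$ for some $j',k'$ with

$$j-j'\le\lfloor j\zeta/(64K)\rfloor,\qquad k-k'\le\lfloor k\zeta/(64K)\rfloor, \tag{22}$$

and $j'=j$ if $j<K$. Since $\mathcal G$ is unbounded along both axes, $\hat b\in\mathcal B$.

Suppose that $N_{\hat b}(t)>2N$, where $N=N_b(t)$. Choose a lower set $A\subset\mathcal N_{\hat b}(t)$ of size $2N+1$ by taking the points with the smallest values of $\sum_{l_j\ne0}(j+|l_j|)$. Lemma 1 applies to $A$. We shall inject at least half of $A$ into $\mathcal N_b(t)$, which is a contradiction.

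Given $\pi_i\in[0,1]$, put $F_i=\pi_1+\dots+\pi_i$. With $U$ uniform on $[0,1)$, let

$$D=\{i:\lfloor F_i+U\rfloor>\lfloor F_{i-1}+U\rfloor\}.$$

Then $\mathbf P(i\in D)=\pi_i$. The *compression* $i\mapsto i-|D\cap[1,i]|$ is an increasing injection of $\mathbf N\setminus D$ into $\mathbf N$. It lowers $i$ by $\lfloor F_i\rfloor$ or $\lceil F_i\rceil$, and we say that it fails on $D$. Put $\pi(j,k)=\min\{1,\zeta(j,k)/(4K)\}$, and apply independent compressions in two stages.

First, for each $j$, compress the frequency at position $j$ using the probabilities $\pi(j,\cdot)$, and keep the sign. For an entry of a point of $A$ we have $\zeta\le K$. So its frequency $k$ remains at least $k/2$. It decreases by at least $\lfloor k\zeta/(16K)\rfloor$, because $\zeta(j,i)\ge\zeta/2$ for $i\ge k/2$.

Second, for $k=1,2,\dots$ in turn, move the entries whose present frequency is $k$. Rank the positions not occupied by entries of other frequencies, and compress the ranks using $\pi(\cdot,k)$. An entry at $j\ge K$ has rank between $j/2$ and $j$. For $i\ge j/4$ we have $\zeta(i,k)\ge\max(1,\zeta-3)\ge\zeta/4$, where $\zeta$ is the original value for this entry. So its rank, and hence its position, decreases by at least $\lfloor j\zeta/(64K)\rfloor$.

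For a fixed realization, every step is injective where it does not fail. By (22), the final image belongs to $\mathcal N_b(t)$. For each $\ell\in A$, each stage fails with probability at most $\sum\zeta/(4K)\le1/4$. Some realization therefore succeeds on at least half of $A$. □

*Proof of Lemma 7.* We first show that $\mathcal G\cap[0,2K]^2$ has at most $e^{CK}$ antichains in the coordinatewise order. The *scale* of a point is the least $Y\in\{1,2,4,\dots\}$ with $\max(x,y)\le Y$. A point of $\mathcal G$ of scale $Y$ belongs to $\mathcal G_Y$.

In an antichain, consider the points with $x\le y$, and let $Y_0$ be the scale of the lowest of them. They all have $x\le Y_0$ and scale at least $Y_0$. Those of scale $Y$ lie in a grid with $K'+1$ rows and at most $K'Y_0/Y+1$ columns. An $r_1\times r_2$ grid has $\sum_i\binom{r_1}i\binom{r_2}i\le\exp(2\sqrt{r_1r_2})$ antichains. These exponents sum over $Y\ge Y_0$ to $O(K+\sqrt K\log K)$. There are $O(\log K)$ choices of $Y_0$, and the points with $x>y$ are treated symmetrically. This proves the claim.

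The points of $\Xi$ divide $[0,2K)$ into $O(K\log K)$ intervals, closed on the left, each of length at least $1/K'$. Call them columns in the variable $x$ and rows in the variable $y$. Both $\alpha$ and the type are constant on the intersection of a column and a row.

Fix $p$ and omit it from $\Delta_p$ and $\tau_p$. Work in the square $[0,2^p)^2$ with $\bar\alpha=\min(\alpha,2^p)$, which equals $\alpha$ at points of type $p$. We refine the partition in three steps.

*Step 1: uniform approximation.* Record the interval of type $p$ in every column, at cost $CK\log^2K$. Record also the sets $\{\alpha\ge i\Delta\}$ for $i\le2^p/\Delta$. Each is determined by an antichain, so this costs $CK2^p/\Delta$. Now $|\bar\alpha-\bar\alpha'|\le\Delta$ within each part. This gives the first inequality in (14), and allows us to use Lemma 3(b) on any block.

*Step 2: short initial segments.* Suppose that the interval of type $p$ in some column starts at frequency $k_0$. Then $k_0$ is the first integer of its row, and this row contains $m_0\ge ck_0/K$ integers. Split the interval into blocks of lengths $m_0,m_0,2m_0,4m_0,\dots$, until frequency $2k_0$ is passed or the interval ends. Apply Lemma 3(b) on each of these $O(\log K)$ blocks.

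The difference is constant on the first block. Hence the second inequality in (14) holds for all initial segments ending before $2k_0$. The cost over all columns is $CK\log^2K/\tau$.

*Step 3: long initial segments.* Let $0\le m<2^p$ be an integer, and let $Y$ be the least power of two exceeding $m$, with $Y=1$ for $m=0$. Let $\Xi_Y$ be the set of coordinates of the grids $\mathcal G_{Y'}$, $Y'\ge Y$, and put $x^*=\max(\Xi_Y\cap[0,x])$. A point of $\mathcal G$ with second coordinate greater than $\lfloor Y/2\rfloor$ has its first coordinate in $\Xi_Y$. Therefore

$$\bar\alpha(x,y)=\max\{\bar\alpha(x,\lfloor Y/2\rfloor),\ \bar\alpha(x^*,y)\},\qquad m\le y<m+1. \tag{23}$$

Record the first term to within $\tau\Delta$ for every column and every $Y$. After Step 1, this costs at most $CK\log^2K/\tau$. Apply Lemma 3(b) to each sequence $\bar\alpha(x^*,\log_2k)$, $k\in J_m$. The number of these sequences is at most

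$$CK\sum_{m<2^p}\Big(1+\log\frac{2^p}{m+1}\Big)\le CK2^p,$$

so this costs $CK2^p/\tau$.

For a nondecreasing sequence $u$ on an interval $I$ and a constant $u_0$,

$$\sum_I\max(u_0,u)=\max_{I'}\Big\{u_0|I\setminus I'|+\sum_{I'}u\Big\},$$

where $I'$ runs over the final segments of $I$. By (23), the sum of $\bar\alpha-\bar\alpha'$ over any subinterval of $J_m$, in any column, is thus at most $2\tau\Delta2^m$ in modulus. For an initial segment $I=[k_0,k_1]$ with $k_1\ge2k_0$, summing over $m$ gives the bound $4\tau\Delta k_1\le8\tau\Delta|I|$. This completes (14).

The total cost is at most

$$C\sum_p\big(K2^p/\delta+K\log^2K\big)M_p^{3/4}\le CK^2/\delta.\qquad\square$$

*Proof of Lemma 8.* The pairs $(j,k)$ play the role of primes. We need three estimates, all uniform in $z$:

$$\sum_ke^{-a(j,k)}\le\frac Cj,\qquad\#\{(j,k):a(j,k)\le y\}\le\frac{Ce^y}{1+y}\quad(y\ge0), \tag{24}$$

$$\#\{(j,k):a(j,1)>y/2,\ a(j,k)\le y\}\ge\frac{ce^y}y\quad(y\text{ large}). \tag{25}$$

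The first follows directly from (17). For $q=2$, level $m$ contains $(m+1)2^m$ pairs, which gives the second. For $q=1$, the second count is at most $C\sum_{v(k)\le y}e^{y-v(k)}/(1+y-v(k))$. We then use $1+y\le(1+v(k))(1+y-v(k))$ and (5).

For (25), take the largest level $m$ on which $g_\nu+v(1)\le y$ for all $z$. Then $2^m(m+1)^q\asymp e^y$. If $q=1$, count the pairs $(j,1)$ with $j\in J_m$. If $q=2$, count the pairs in the cells of level $m$ with $m_1\ge2m/3$.

Put

$$V(y)=2\sum_{a(j,k)\le y}e^{-a(j,k)},\qquad P(y)=\prod_j\Big(1+2\sum_{k:\,a(j,k)\le y}e^{-a(j,k)}\Big).$$

By (24),

$$P(y)\asymp e^{V(y)},\qquad\sum_{a(j,k)\le y}a(j,k)e^{-a(j,k)}\le C(1+y). \tag{26}$$

*Upper bound.* We follow the classical argument for sums of multiplicative functions (see [6]). Let $A=\{S\le H\}$. Write $S(\ell)$ as a sum over entries, and remove the entry being counted to obtain a point $\ell'\in A$. Then (24), with $y=H-S(\ell')$, gives $\sum_AS\le C\sum_Ae^{H-S}$. Also $H-S\le e^{H-S}$. Adding these bounds,

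$$H|A|\le C\sum_Ae^{H-S}\le Ce^HP(H).$$

*Lower bound.* To any $\ell'$ with $S(\ell')\le H/3$, add an entry from (25) with $y=H-S(\ell')$. Its position is vacant, and it is the only entry of the new point with $a>H/3$. The resulting points of $A$ are distinct, so

$$|A|\ge cH^{-1}e^H\sum_{S(\ell')\le H/3}e^{-S(\ell')}.$$

Consider the product probability measure $e^{-S}/P(c_0H)$ on the points all of whose entries have $a\le c_0H$. By (26), the mean of $S$ is at most $H/6$ if $c_0$ is small and $H$ is large. By Markov's inequality, the last sum is at least $P(c_0H)/2$. Relation (26) also gives $V(H)-V(c_0H)\le C$. Thus $|A|\asymp H^{-1}\exp(H+V(H))$.

It remains to check that $V(H)=U_z+O(1)$. Apart from a bounded number of cells, the full contribution of cell $\nu$ to $2\sum e^{-a}$ is $\mu_\nu e^{-\beta z_\nu}$. The cells with $g_\nu\le H$ include the first $cH^q$ cells and are among the first $CH^q$. Since $\mu_\nu\le C/\nu$, replacing them by the first $2n$ cells changes the sum by $O(1)$. For $q=1$, the pairs with $g_\nu\le H<g_\nu+v(k)$ must be removed, and they contribute at most $C\sum_k(1+v(k))e^{-v(k)}<\infty$. □
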